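# Explainable Clustering with One Rule per Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

An explainable clustering describes each of $K$ clusters by a conjunction of feature thresholds. When these rules must be the leaves of a decision tree, the $K$-means cost can increase by a factor $\Omega(K)$. We show that this barrier disappears if the $K$ rules may overlap and the first matching rule decides. First, we prove that every dataset, in every dimension, has such a list with price of explainability $O(\log^4K)$, and that $\Omega(\log K)$ is necessary. This follows from a theorem on arbitrary metric spaces: one ball per center approximates the nearest-center map with expected distortion $O(\log K)$, which is optimal up to a factor $\log\log K$. Second, for mixture models with subexponential tails, lists attain price $1+o(1)$ at an explainability-to-noise ratio of order $\log K$, where trees can require order $K$. These lists can be learned efficiently from unlabeled samples. Finally, we obtain dimension-free polylogarithmic bounds for kernel clustering.

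## 1 Introduction

A $K$-means solution assigns points by comparing distances, so every assignment depends on every feature. Moshkovitz et al. (2020) proposed replacing it with an axis-aligned decision tree with $K$ leaves. Each cluster then comes with one rule, namely the thresholds on the path to its leaf. The resulting increase in cost is the *price of explainability*. For $K$-medians this price is $\Theta(\log K)$. For $K$-means, the most widely used objective, it is $\Omega(K)$ (Gamlath et al., 2021; Esfandiari et al., 2022).

One might hope to escape the linear dependence on well-clustered data. Fleissner et al. (2026) study this question for mixtures with subexponential tails, in terms of an explainability-to-noise ratio $q$. Their upper and lower bounds both decay in $q/K$, so the factor $K$ returns as a separation requirement.

The two obstructions have the same cause. The root of a tree cuts through the whole space, and $K$ centers may leave no wide gap on any axis. This is a constraint on how the rules fit together. We ask what $K$ axis-aligned rules can achieve without it.

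**Contributions.** We consider *rule lists*, in which each cluster has one rule and a point follows the first rule it satisfies. Our rules have at most $K-1$ thresholds, as do paths in a tree.

| Setting | Trees with $K$ leaves | Lists with $K$ rules |
|---|---|---|
| $K$-means price | $\Omega(K)$ | $O(\log^4K)$ and $\Omega(\log K)$ |
| Ratio $q$ for price $1+o(1)$ with recovery of the components | $\Omega(K)$ | $O(\log K)$, also from unlabeled data |
| Gaussian kernel price | $O(dK^2)$ (Fleissner et al., 2024) | $O(\log^4K)$ |

The main technical result is Theorem 1, which holds in every metric space. It also shows that a tree with exactly $K$ leaves has price $O(\log^2K)$, for every kernel, if its nodes may threshold the distance to a prototype.

**Related Work.** Makarychev and Shan (2023) and Gupta et al. (2023) settled the price of trees for $K$-medians. The latter also proved $O(K\log\log K)$ for $K$-means. Closest to our work, Makarychev and Shan (2022) obtain $O(\delta^{-1}\log^2K\log\log K)$ for $K$-means with $(1+\delta)K$ leaves. Their exponent is smaller than ours, but they need more rules than clusters.

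Decision lists are due to Rivest (1987). Box-shaped clusters were used by Pelleg and Moore (2001) and Chen et al. (2016), without bounds on the price. Har-Peled (2001) approximates Euclidean Voronoi diagrams by prioritized balls, using many balls per center.

Our proofs borrow ball carving (Bartal, 1996; Calinescu et al., 2001), a growth argument in the spirit of Indyk (2001), multiplicative weights (Freund and Schapire, 1999), random rescaling into $\ell_\infty$ (Andoni, 2017), and the halving argument for teaching sets (see Doliwa et al., 2014).

## 2 Problem Setup and Definitions

### 2.1 Data Model

Let $K\ge2$, and let $\nu=\sum_kp^{(k)}\nu^{(k)}$ be a mixture on $\mathbb R^d$ with distinct reference centers $\mu^{(k)}$. We write $\mu(x)$ for the center of the component that generated $x$. A finite dataset with any reference clustering is a special case.

Fix an exponent $z\ge1$, where $z=1$ is $K$-medians and $z=2$ is $K$-means. The symbols $C_z,c_z$ denote positive constants depending only on $z$.

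Only Theorems 4–6 need a condition on $\nu$. We take it from Fleissner et al. (2026).

**Assumption 1 (Subexponential tails).** There are $\sigma_1,\dots,\sigma_d>0$, $c_1\ge1$ and $c_2>0$ such that for all $k,i$ and $s>0$, a sample $x\sim\nu^{(k)}$ satisfies
$$\mathbb E|x_i-\mu_i^{(k)}|=\sigma_i,\qquad \mathbb P\big(|x_i-\mu_i^{(k)}|>s\sigma_i\big)\le c_1e^{-c_2s}.$$

The *explainability-to-noise ratio* is
$$q=\min_{k\ne l}\max_i|\mu_i^{(k)}-\mu_i^{(l)}|/\sigma_i.$$

### 2.2 Problem Statement

A *list* is a sequence of at most $K$ sets, called rules, the last of which is the whole space. A point belongs to the cluster of the first rule containing it.

- In an *axis-aligned list*, every rule is a conjunction of thresholds $x_i\le\theta$ or $x_i\ge\theta$. The leaves of a threshold tree are an example.
- In a *prototype list*, every rule is a ball around the representative of its cluster.

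Our lists attach one center to each rule. We write $\mathcal L(x)$ for the center assigned to $x$.

### 2.3 Price of Explainability

**Definition 1 (Price of a list).** Let $\tilde\mu(x)$ be an optimal representative of the cluster to which $\mathcal L$ sends $x$. Then
$$\mathrm{Price}_z(\mathcal L,\nu)=\frac{\mathbb E_{x\sim\nu}\|x-\tilde\mu(x)\|_z^z}{\mathbb E_{x\sim\nu}\|x-\mu(x)\|_z^z}.$$

For upper bounds we may replace the optimal representatives by any others.

## 3 Proposed Algorithm

We work in a space with a pseudometric $D$. Let $\mathcal C$ be a set of $K$ centers with minimum distance $\Delta>0$, and let $B(v,t)$ be the closed ball of radius $t$ around $v$.

Small balls around the centers classify nearby points correctly. The difficulty is to catch a point that misses its own ball before it reaches a distant rule. There are no spare rules for this purpose. Some centers must therefore receive large balls, and these must keep clear of all centers later in the list.

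We build the list backwards, from large scales to small ones. Within a scale, the radius shrinks in $S$ steps. Set $\varepsilon=4^{-z}/26$ and
$$\Lambda_i=2K(1+\varepsilon)^{-i}\quad(0\le i<S),\qquad \Lambda_S=0,$$
where $S$ is the smallest integer with $\Lambda_{S-1}\le\varepsilon$. The step sizes are
$$\delta_i=a\Big(\frac1S+\Lambda_{i-1}^{-1/(z+1)}\Big)\qquad(1\le i\le S),\tag{1}$$
with $a$ chosen so that $\sum_i\delta_i=1/4$.

The second terms in (1) form a geometric sequence, and $\Lambda_{S-1}>\varepsilon/(1+\varepsilon)$. Hence $c_z\le a\le1/4$. Since $S\le C_z\log K$, the *margin* $\gamma=a/(2S)$ is at least $c_z/\log K$.

**Algorithm 1: Carve$(U,R,w)$**

*Input:* a set $U\subseteq\mathcal C$, a scale $R$, and a probability measure $w$ on $\mathcal C$ with $w(c)\ge1/(2K)$ for all $c$.

1. Put $r_i=R(\frac12-\delta_1-\dots-\delta_i)$, so that $r_0=R/2$ and $r_S=R/4$.
2. For $i=1,\dots,S$, as long as some $v\in U$ satisfies $w(U\cap B(v,r_i))\ge\Lambda_i\,w(B(v,R/8))$:
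   - select $v$, with radius $t_v=(r_{i-1}+r_i)/2$;
   - mark the centers in $U\cap B(v,r_i)$ as *covered*, and the other centers in $U\cap B(v,r_{i-1})$ as *missed*;
   - remove $B(v,r_{i-1})$ from $U$.

Since $\Lambda_S=0$, the set $U$ ends up empty. The selected centers are more than $R/4$ apart, so their balls of radius $R/8$ are disjoint.

Define $H(c)=\Lambda_{i-1}$ if $c$ lies within $R/8$ of a center selected in step $i$, and $H(c)=0$ otherwise. The *loss* of $c\in\mathcal C$ is
$$\ell(c)=\varepsilon^{-1}\mathbf 1\{c\text{ is missed}\}+H(c)\ \le\ M:=\varepsilon^{-1}+2K.$$

**Algorithm 2: Shrinking Ball List (SBL)**

1. Select an arbitrary center and give it radius $\infty$.
2. Let $R_j=4^j\Delta/(2\gamma)$. Start at the smallest $j\ge0$ with $R_j\ge\operatorname{diam}\mathcal C$, and process the *layers* $j,j-1,\dots,0$ as follows.
   - Let $U$ consist of the centers at distance more than $R_j$ from all selected centers. Set $u(c)=1$ for all $c\in\mathcal C$.
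   - Perform $N=\lceil M\log_2K\rceil$ trials. In each, run Carve on a fresh copy of $U$ at scale $R_j$, with $w(c)=\frac{u(c)}{2\sum u}+\frac1{2K}$. Then multiply each $u(c)$ by $1+\ell(c)/M$.
   - Adopt the selections of one uniformly random trial.
3. Select all remaining centers, with radius $\Delta/2$.
4. Output the balls $B(v,t_v)$ in reverse order of selection.

For fixed $z$, the running time is polynomial in $K$ and $\log(\operatorname{diam}\mathcal C/\Delta)$.

**Remark 1 (From balls to thresholds).** The analysis allows us to replace each ball by any set $B_v$ with
$$B(v,t_v)\subseteq B_v\subseteq\{x:\ D(c,v)\le t_v+D(x,c)\text{ for all }c\in\mathcal C\}.\tag{2}$$
Suppose that $D(x,y)=\max_i\omega_i|x_i-y_i|$ for weights $\omega_i\ge0$. For each center $c\ne v$, choose a coordinate $i$ attaining $D(c,v)$ and impose
$$\omega_i\operatorname{sign}(c_i-v_i)(x_i-v_i)\le t_v.$$
The conjunction of these $K-1$ thresholds satisfies (2). So for such a metric, SBL returns an axis-aligned list.

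## 4 Theoretical Analysis of SBL

### 4.1 Arbitrary Data

**Theorem 1 (One ball per center).** *Let $\mathcal L$ be the output of SBL, with any rules satisfying (2). For every point $x$ and every $c\in\mathcal C$:*

1. *If $D(x,c)<\Delta/2$, then $\mathcal L(x)=c$.*
2. *$\mathbb E\,D(c,\mathcal L(x))^z\le(C_z\log K)^z\,D(x,c)^z$.*

The proof is in Appendix A. Applying the theorem to a randomly weighted $\ell_\infty$ metric gives our main result, proved in Appendix B.

**Theorem 2 (Upper bound on price).** *Given any set $\mathcal C$ of $K$ centers in $\mathbb R^d$, one can sample in expected polynomial time an axis-aligned list, with one rule per center and at most $K-1$ thresholds per rule, such that for every $x\in\mathbb R^d$,*
$$\mathbb E\|x-\mathcal L(x)\|_z^z\le C_z(\log K)^{z+2}\min_{c\in\mathcal C}\|x-c\|_z^z.$$
*In particular, the expected price for $K$-means is $O(\log^4K)$ on every mixture and every dataset.*

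The construction looks only at the centers, so the guarantee applies equally to unseen data. Logarithmic losses cannot be avoided in either theorem (Appendix C).

**Theorem 3 (Lower bounds on price).**

1. *For every large $K$ there is a mixture on which every axis-aligned list has $\mathrm{Price}_z\ge c_z\log K$.*
2. *For infinitely many $K$ there is a distribution on a finite metric space on which every prototype list has at least $c_z(\log K/\log\log K)^z$ times the optimal $D^z$ cost.*

### 4.2 Mixture Models

We now let the means be known only approximately. No condition on the mixing weights is needed.

**Theorem 4 (Price for mixtures).** *Suppose Assumption 1 holds and we are given points $\bar\mu^{(k)}$ with $|\bar\mu_i^{(k)}-\mu_i^{(k)}|\le r\sigma_i$ for all $k,i$, where $0\le r\le q/8$. Put*
$$\tau=c_1K^2e^{-c_2(q/2-2r)}.$$
*Then SBL yields an axis-aligned list that misclassifies a sample with probability at most $\tau$, and*
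$$\big(\mathbb E\,\mathrm{Price}_z(\mathcal L,\nu)\big)^{1/z}\le1+C_z\log K\,(q+1/c_2)\,\tau^{1/z}.$$

The proof is in Appendix D. With known means, the price tends to $1$ as $K\to\infty$ whenever $q\ge5c_2^{-1}\log K$.

**Remark 2 (Comparison to trees).** The $K$-medians bound of Fleissner et al. (2026) decays like $e^{-c_2q/(2K-2)}$, whereas ours decays like $e^{-c_2q/2}$. They also construct mixtures with $q=K-1$ on which every tree recovering at least half of each component has price bounded away from $1$.

**Remark 3 (The separation is optimal).** Take equal weights, means $qe_1,\dots,qe_K\in\mathbb R^K$ and independent standard Laplace noise. Each component density is at most $e^q$ times the centered noise density. Hence every classifier is correct with probability at most $e^q/K$. Lists therefore recover the components at the same order of separation that unrestricted classifiers need.

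If only the labels matter, slightly more separation permits much shorter rules (Appendix E).

**Theorem 5 (Short rules).** *Suppose Assumption 1 holds, and let $h=\lfloor\log_2K\rfloor$. From the means one can compute an axis-aligned list with at most $h$ thresholds per rule and misclassification probability at most $c_1Kh\,e^{-c_2q/(4h+8)}$.*

Fleissner et al. (2026) leave open what happens when the mixture must be estimated. The next result, proved in Appendix F, supplies the input to Theorem 4. It assumes no parametric form and allows arbitrary dependence between features.

**Theorem 6 (Unlabeled samples).** *Suppose Assumption 1 holds with known $\sigma_i,c_1,c_2$, and that all weights are at least a known $p_{\min}>0$. Let*
$$\eta=\frac{p_{\min}}{20K^2},\qquad r=\frac1{c_2}\log\frac{c_1}\eta,$$
*and assume $q\ge30r$. From $n\ge3\eta^{-1}\log((d+K)/\beta)$ unlabeled samples, a polynomial-time algorithm computes points that, with probability at least $1-\beta$, satisfy the hypothesis of Theorem 4 up to relabeling.*

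## 5 Extension to Kernel Clustering

Let $\kappa$ be a positive semi-definite kernel with feature map $\phi$. The price $\mathrm{Price}_\kappa$ is defined as in Definition 1, with squared distances in the feature space. The reference centers are the mean embeddings of the components.

A prototype list for $D(x,y)=\|\phi(x)-\phi(y)\|$ is a decision tree with $K$ leaves. If $\kappa(x,x)=1$, its nodes test whether $\kappa(\bar x,x)$ exceeds a threshold. These are the generalized threshold cuts suggested by Fleissner et al. (2026).

**Theorem 7 (Price for kernels).** *Let $\nu$ be any mixture with finite, positive kernel clustering cost.*

1. *For every kernel, some prototype list has $\mathrm{Price}_\kappa=O(\log^2K)$.*
2. *For the Gaussian kernel of any bandwidth, some axis-aligned list has $\mathrm{Price}_\kappa=O(\log^4K)$.*

The proof is in Appendix G. Neither bound involves the dimension or a separation parameter.

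## 6 Discussion and Conclusion

The linear price of explainable $K$-means comes from arranging the rules in a tree. With the same number of rules and the same bound on their length, a list has polylogarithmic price. On light-tailed mixtures it becomes essentially lossless at logarithmic separation.

Lists do have a cost in simplicity. A tree shares $K-1$ thresholds among its rules, while our general construction may use $O(K^2)$ in total. A single assignment is still certified by fewer than $2K$ thresholds: those of the matching rule, and one violated threshold for each earlier rule.

Two questions remain. We do not know the correct exponent between $\log K$ and $\log^4K$. We also do not know whether rules of logarithmic length, as in Theorem 5, can give a polylogarithmic price on arbitrary data.

# Supplementary Material

## A Proof of Theorem 1

**Claim 1.** *Every run of Carve satisfies $\sum_cw(c)\ell(c)\le4$.*

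*Proof.* Let $v$ be selected in step $i$. Write $g_v$ for the weight it covers, $m_v$ for the weight it misses, and $b_v=w(B(v,R/8))$. We have
$$g_v+m_v\le\Lambda_{i-1}b_v.$$
For $i=1$ this holds because $\Lambda_0b_v\ge1$. For $i>1$ it holds because $v$ did not qualify at the end of step $i-1$, and $U$ has only shrunk since.

If $i<S$, then $g_v\ge\Lambda_ib_v$. This gives $m_v\le\varepsilon g_v$ and $\Lambda_{i-1}b_v\le(1+\varepsilon)g_v$. If $i=S$, then $m_v\le\Lambda_{S-1}b_v\le\varepsilon b_v$.

By disjointness, $\sum_vg_v\le1$ and $\sum_vb_v\le1$. So the missed weight is at most $2\varepsilon$, and $\sum_cw(c)H(c)\le1+2\varepsilon\le2$. $\square$

Let $H_j$ be the function $H$ of the trial adopted in layer $j$. We regard layers above the starting one as empty: nothing is selected or missed there, and $H_j=0$.

**Claim 2.** *Conditioned on all layers above $j$, every $c\in\mathcal C$ satisfies*
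$$\mathbb P(c\text{ is missed in layer }j)\le13\varepsilon,\qquad\mathbb E\,H_j(c)\le13.$$

*Proof.* Since $u(c)/\sum u\le2w(c)$, Claim 1 shows that each trial multiplies $\sum u$ by at most $1+8/M$. Let $\bar\ell(c)$ be the average loss of $c$ over the $N$ trials. Using $2^y\le1+y$ on $[0,1]$, the final weights satisfy
$$2^{N\bar\ell(c)/M}\le u(c)\le Ke^{8N/M}.$$
Thus $\bar\ell(c)\le1+8/\ln2<13$. $\square$

**Claim 3.**

- *(a) If $c$ is not missed in layer $j$, some center $s$ selected no later than that layer satisfies $D(c,s)\le R_j$ and $D(c,s)\le t_s-\gamma R_j$.*
- *(b) Let $v$ be selected in layer $j$, after $s$. If $s$ was selected before that layer, then $D(v,s)>t_v+R_j/2$. If $s$ was selected in step $i$ of that layer, then $D(v,s)>t_v+\delta_iR_j/2$.*

*Proof.* Note that $\delta_i/2\ge\gamma$ for all $i$.

(a) If $c$ is covered in layer $j$, take the center that covers it. Otherwise $c$ was not in $U$, so it lies within $R_j$ of a previously selected $s$. Either $t_s=\infty$, or $s$ comes from a scale $R'\ge4R_j$. In the latter case $t_s\ge R'/4+\gamma R'\ge R_j+\gamma R_j$.

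(b) In the first case, $D(v,s)>R_j$ and $t_v\le R_j/2$. In the second, $D(v,s)>r_{i-1}=t_s+\delta_iR_j/2$, and $t_v\le t_s$. $\square$

Now fix $x$ and $c$, and put $\rho=D(x,c)$. Recall that the rules preceding that of a center belong to the centers selected after it.

**The case $\rho<\Delta/2$.** All radii are at least $\Delta/2$, so $x\in B_c$. Every $v$ selected after $c$ satisfies $D(c,v)\ge t_v+\Delta/2$. For $v$ selected in a layer, this follows from Claim 3(b) and $\gamma R_0=\Delta/2$. For the remaining $v$, it follows from $t_v=\Delta/2$. By (2), $x\notin B_v$. Hence $\mathcal L(x)=c$, which proves both statements in this case.

**The case $\rho\ge\Delta/2$.** Let $j\ge0$ be minimal with $\gamma R_j\ge\rho$, so that $R_j\le4\rho/\gamma$. Let $n\ge0$ be minimal such that $c$ is not missed in layer $j+n$, and write $R=R_{j+n}$.

Claim 3(a) gives a center $s$ with $D(c,s)\le R$ and $x\in B_s$. Therefore $v=\mathcal L(x)$ is either $s$ or was selected after $s$. By (2),
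$$D(c,v)\le t_v+\rho\le t_v+R.$$
It follows that $D(c,v)\le3R$, unless $v\ne s$ and $v$ was selected at a scale $R'=4^mR$ with $m\ge2$.

In that exceptional case, $D(c,v)\le R'$ and $D(v,s)\le t_v+2R$. By Claim 3(b), $s$ was selected in the same layer as $v$, in a step $i$ with $\delta_iR'/2<2R$. As $D(c,s)\le R'/8$, equation (1) yields
$$H_{j+n+m}(c)=\Lambda_{i-1}\ge(a/\delta_i)^{z+1}>(4^ma/4)^{z+1}.$$
Consequently $(R')^z\le R^z(4/a)^{z+1}4^{-m}H_{j+n+m}(c)$.

Let $A_n$ be the event that $c$ is missed in all layers $j,\dots,j+n-1$. In every case we have shown
$$D(c,\mathcal L(x))^z\le R_j^z\sum_{n\ge0}4^{nz}\,\mathbf 1_{A_n}\Big(3^z+(4/a)^{z+1}\sum_{m\ge2}4^{-m}H_{j+n+m}(c)\Big).$$
The bracket is determined by layers processed before those defining $A_n$. By Claim 2, it has expectation at most $C_z$, and $A_n$ has conditional probability at most $(13\varepsilon)^n$. Since $13\varepsilon4^z=1/2$,
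$$\mathbb E\,D(c,\mathcal L(x))^z\le2C_z(4\rho/\gamma)^z.$$
The bound $\gamma\ge c_z/\log K$ completes the proof. $\square$

## B Proof of Theorem 2

**Claim 4.** *There are random weights $W_i\ge0$ with $\mathbb EW_i=O(\log^2K)$ that always satisfy*
$$\max_iW_i|c_i-c_i'|^z\ge\|c-c'\|_z^z\qquad\text{for all }c,c'\in\mathcal C.\tag{3}$$

*Proof.* For a pair of distinct centers, call $b_i=|c_i-c_i'|^z/\|c-c'\|_z^z$ the share of coordinate $i$. Let $a_i$ be its largest share over all pairs, so that $\sum_ia_i\le K^2/2$.

Put $\lambda=4\ln(2K)$ and draw independent $Y_i$, uniform on $(0,1)$. Define
$$W_i=\min\{\lambda/Y_i,\ K^2/a_i\}\quad\text{if }Y_i\le\lambda a_i,\qquad W_i=0\quad\text{otherwise}.$$
If $a_i=0$, then $W_i=0$. Otherwise
$$\mathbb EW_i\le\int_0^{\lambda a_i}\min\{\lambda/y,\ K^2/a_i\}\,dy=\lambda(1+2\ln K).$$

Fix a pair. The coordinates with $b_i\ge a_i/K^2$ have total share at least $1/2$. If one of them has $Y_i\le\lambda b_i$, then $W_ib_i\ge1$, which is (3) for this pair. So the pair fails with probability at most $e^{-\lambda/2}=(2K)^{-2}$.

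All pairs therefore succeed with probability at least $7/8$. Resampling until they do increases $\mathbb EW_i$ by a factor of at most $8/7$. $\square$

Run SBL with $D(x,y)=\max_iW_i^{1/z}|x_i-y_i|$ and the rules of Remark 1. Let $c$ be a center closest to $x$ in $\ell_z$. By (3), and Theorem 1 applied conditionally on the weights,
$$\mathbb E\|c-\mathcal L(x)\|_z^z\le(C_z\log K)^z\sum_i\mathbb EW_i\,|x_i-c_i|^z\le C_z'(\log K)^{z+2}\|x-c\|_z^z.$$
The theorem follows from $\|x-\mathcal L(x)\|_z^z\le2^{z-1}\big(\|x-c\|_z^z+\|c-\mathcal L(x)\|_z^z\big)$. $\square$

## C Proof of Theorem 3

**Part 1.** We adapt the random-code instance of Moshkovitz et al. (2020). Let $d=\lceil16\ln K\rceil\le17\ln K$. By Hoeffding's inequality and a union bound, there are $K$ centers in $\{0,1\}^d$ with pairwise Hamming distance at least $d/4$.

Use equal mixing weights. The component of a center $c$ puts mass $1-\xi$ on $c$ and mass $\xi/(2d)$ on each point $c\pm e_i$. The reference cost is $\xi$. Choose $\xi$ so small that $K\xi d/(1-\xi)\le10^{-z}$.

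Consider a list of cost at most $\xi d$, as otherwise there is nothing to prove. Every center is then within $1/10$ of its representative. Hence each of the $K$ clusters contains exactly one center.

The rule of a center meets $\{0,1\}^d$ in a subcube containing that center. These subcubes are distinct, since otherwise the later of two equal ones would receive no center. The number of subcubes fixing at most $d/250$ coordinates is at most $(500e)^{d/250}\le\sqrt K$. So at least half of the rules fix more coordinates than this.

Flipping a fixed coordinate of a center produces a point that violates its rule. Such points have total mass at least $\xi/1000$. Each lands in the cluster of another center, and so costs at least $2^{-z}(d/4-1)$. The price is therefore at least $c_zd$.

**Part 2.** Let the centers be the $K=b^b$ leaves of a complete $b$-ary tree of height $b\ge2$. The distance of two centers is the height of their lowest common ancestor. Attach to each center $c$ a point $x_c$ by an edge of length $1$, and extend the metric along these edges.

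Give $c$ mass $(1-\xi)/K$ and $x_c$ mass $\xi/K$. The optimal cost is at most $\xi$. For small $\xi$, any list of cost at most $\xi b^z$ must use the centers as its prototypes and send each center to itself. In particular, no ball contains a center that is later in the list.

At each internal node, call a child *late* if it contains the last-listed center below that node. A fraction $(1-1/b)^b\ge1/4$ of the centers have no late child on their path from the root. Fix such a center $c$.

Suppose the ball of $s$ contains $x_c$, where $j=D(c,s)<b$. Its radius is at least $j+1$, so it contains all centers below the ancestor of $c$ at height $j+1$. Then $s$ is the last of these centers. This makes the ancestor of $c$ at height $j$ late, a contradiction.

Thus $x_c$ is sent to a center at distance $b+1$, and the cost is at least $\xi b^z/4$. Finally, $b=\Theta(\log K/\log\log K)$. $\square$

## D Proof of Theorem 4

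For each pair of the points $\bar\mu^{(k)}$, choose a coordinate maximizing $|\bar\mu_i^{(k)}-\bar\mu_i^{(l)}|/\sigma_i$. Let $J$ be the set of these at most $K^2$ coordinates. Run SBL on the points $\bar\mu^{(k)}$ with
$$D(x,y)=\max_{i\in J}|x_i-y_i|/\sigma_i$$
and the rules of Remark 1. The minimum distance is $\Delta\ge q-2r\ge6r$.

Let $x\sim\nu^{(k)}$ and $\rho=D(x,\mu^{(k)})$. A union bound gives $\mathbb P(\rho\ge t)\le c_1K^2e^{-c_2t}$. Put $s=q/2-2r\ge2r$. If $\rho<s$, then $D(x,\bar\mu^{(k)})<\Delta/2$, and $x$ is classified correctly by Theorem 1. This proves the error bound.

If $\rho\ge s$, then $D(x,\bar\mu^{(k)})\le2\rho$. Moreover, the choice of $J$ and $\Delta\ge2r$ imply, for all $l$,
$$\|\mu^{(k)}-\mu^{(l)}\|_z^z\le\big(2D(\bar\mu^{(k)},\bar\mu^{(l)})\big)^z\sum_i\sigma_i^z.$$
Let $\hat\mu(x)$ be the true mean of the component to which $x$ is assigned. Theorem 1 and integration of the tail bound give
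$$\frac{\mathbb E\|\mu(x)-\hat\mu(x)\|_z^z}{\sum_i\sigma_i^z}\le(C_z\log K)^z\,\mathbb E\big[\rho^z\mathbf 1\{\rho\ge s\}\big]\le\big(C_z'\log K\,(s+1/c_2)\big)^z\tau.$$
By Jensen's inequality, the reference cost is at least $\sum_i\sigma_i^z$. Minkowski's inequality now gives the bound on the price. $\square$

## E Proof of Theorem 5

Rescale so that all $\sigma_i=1$, and put $g=q/(4h+8)$. We show that any set $V$ of at least two means contains a point $v$ with the following property. Some rule with at most $h$ thresholds is satisfied by $v$ with margin $g$, while every other point of $V$ violates one of its thresholds by at least $g$.

We maintain $t$ open axis-aligned halfspaces whose intersection contains at most $K/2^t$ points of $V$. We also maintain a point $v\in V$ at depth at least $q/2-2gt$ in each of them. Initially $t=0$ and $v$ is arbitrary.

Suppose another $y\in V$ has depth at least $q/2-2g(t+1)$ in all $t$ halfspaces. The points $v$ and $y$ differ by at least $q$ in some coordinate. Cut at their midpoint, and add the open side that contains at most half of the points of $V$ in the current intersection. Continue with whichever of $v,y$ lies on that side.

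The required depths are positive for $t\le h+1$, so the intersection contains $v$. Since $K/2^{h+1}<1$, the process stops with $t\le h$. Moving each boundary inward by $q/2-2gt-g$ then gives the desired rule.

Append this rule to the list, remove $v$, and repeat. The last mean receives the default rule. A sample is classified correctly if it deviates from its mean by less than $g$ in each of the at most $Kh$ features used. A union bound finishes the proof. $\square$

## F Proof of Theorem 6

Rescale so that all $\sigma_i=1$, and put $m=p_{\min}n/4$. For $J\subseteq[d]$, let $D_J$ be the $\ell_\infty$ distance on the coordinates in $J$, with $D_\emptyset=0$. Call a sample point $x$ a *$J$-inlier* if $D_J(x,\mu(x))\le r$.

By Chernoff bounds, with probability at least $1-\beta$ both of the following hold:

- every component contributes at least $2m$ points;
- for every $i$, at most $2\eta n$ points fail to be $\{i\}$-inliers.

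We condition on this event. For any $J$ with $|J|\le K^2$, fewer than $m/2$ points then fail to be $J$-inliers.

Call a sample point *$J$-dense* if at least $m$ sample points lie within $D_J$-distance $2r$ of it. For $|J|\le K^2$, every $J$-inlier is $J$-dense. Conversely, every $J$-dense point is within $2r$ of an inlier, and hence within $3r$ of a mean.

The algorithm starts with $J=\emptyset$. It adds a coordinate $i$ whenever there are two $(J\cup\{i\})$-dense points with
$$D_J(x,y)\le14r\qquad\text{and}\qquad|x_i-y_i|>26r.$$
Each addition raises the distance of some pair of means from at most $20r$ to more than $20r$. So there are at most $\binom K2$ additions.

At termination, all pairs of means have $D_J$-distance greater than $12r$. Otherwise, take such a pair and a coordinate $i$ in which it differs by at least $q\ge30r$. One $(J\cup\{i\})$-inlier from each of the two components would trigger another addition.

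The $J$-dense points thus form $K$ groups, one around each mean. Two of them are in the same group exactly when their distance is at most $6r$, so the groups can be computed. Let $\bar\mu^{(k)}$ be the coordinatewise median of group $k$.

That group has at least $3m/2$ members. For any $i$, fewer than $m/2$ of them fail to be $(J\cup\{i\})$-inliers. The others belong to component $k$, and so lie within $r$ of $\mu_i^{(k)}$ in coordinate $i$. They form a majority, which gives $|\bar\mu_i^{(k)}-\mu_i^{(k)}|\le r$. $\square$

## G Proof of Theorem 7

Let $m_k$ be the mean embedding of $\nu^{(k)}$, and put $V_k=\mathbb E_{x\sim\nu^{(k)}}\|\phi(x)-m_k\|^2$. Choose a point $\bar x_k$ with $\|\phi(\bar x_k)-m_k\|^2\le V_k$. Then
$$\mathbb E_{x\sim\nu^{(k)}}\|\phi(x)-\phi(\bar x_k)\|^2\le2V_k.\tag{4}$$
We use these points as centers, merging any with the same image under $\phi$. If only one remains, (4) already proves both claims.

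Part 1 follows from (4), the triangle inequality, and Theorem 1 with $z=2$ in the feature space.

For the Gaussian kernel, $\|\phi(x)-\phi(y)\|^2=\psi(\|x-y\|_2^2)$, where $\psi(u)=2(1-e^{-\lambda u})$ for some $\lambda>0$. This function is increasing and concave, with $\psi(0)=0$. Let $A=O(\log^4K)$, $A\ge1$, be the factor in Theorem 2. For every $x$ and $k$, Jensen's inequality gives
$$\mathbb E_{\mathcal L}\,\psi\big(\|x-\mathcal L(x)\|_2^2\big)\le\psi\big(A\|x-\bar x_k\|_2^2\big)\le A\,\|\phi(x)-\phi(\bar x_k)\|^2.$$
Averaging over the mixture and using (4) bounds the expected price by $2A$. $\square$
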